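# Query-Efficient Private Release of Correlated Equilibria: A Threshold in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Pai, Roth and Ullman gave two jointly differentially private mechanisms that release an approximate correlated equilibrium (CE) of an $n$-player, $k$-action game in which no player affects another's payoff by more than $1/n$. One is efficient and has error about $\mathrm{poly}(k)/\sqrt n$. The other has error about $\mathrm{polylog}(k,U)/\sqrt n$ when there are $U$ types, but takes exponential time. They asked whether one mechanism can have both advantages.

We show that for CE the answer is no, for mechanisms that access the game through payoff queries and release the whole equilibrium distribution, as theirs do. Let $k=n^c$. Any such mechanism that is $(1,1/n)$-jointly private and makes $\mathrm{poly}(n,k,\log U)$ queries has worst-case expected error at least $\min\{1,\sqrt{k/n}\}/\mathrm{polylog}(n)$, already when $\log U=O(\log^2 n)$. We also give a polynomial-time mechanism with error $\tilde O((k/n)^{1/5})$. In this model, polynomially small error is therefore attainable exactly when $c<1$. Coarse correlated equilibrium has no such threshold. The lower bound needs no complexity assumption. It does not cover mechanisms that release only one draw from an equilibrium.

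## 1 Introduction

A mediator who computes an equilibrium from the players' reports risks disclosing those reports through its advice. Kearns, Pai, Roth and Ullman [KPRU] introduced *joint differential privacy* to control this risk. They showed that it is compatible with approximate equilibrium in every large game, provided each player has few actions. With many actions they needed an exponential-time mechanism.

For an example, consider a service that gives each commuter in a city a schedule of routes for many days. The schedules should be stable in hindsight: nobody should find that, on the days she was sent over the bridge, the tunnel would have been noticeably faster. This says that the empirical distribution of play is an approximate CE. The schedules should also be private: even taken together, everyone else's schedules should say little about one commuter's report. Can such schedules be computed efficiently when there are as many routes as commuters?

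Each requirement alone is manageable. No-swap-regret learning finds a CE in time polynomial in the numbers of players and actions. With unlimited time, and types that have short descriptions, privacy costs only a polylogarithmic factor in the number of actions. We show that in general large games, accessed as black boxes, efficiency and privacy together cost a polynomial factor.

The reason has two parts. Every game has equilibria with short descriptions, such as its Nash equilibria, but these can be hidden from any mechanism that makes few queries. The equilibria within reach then coordinate the players on many different actions. We attach statistical queries about the players' types to each of these actions, so that a released equilibrium answers too many queries to be private.

### 1.1 Overview of Model and Results

There are $n$ players, each with $k$ actions and one of $U$ types. One player's action changes another's payoff by at most $\gamma$. In this overview $\gamma=1/n$, the privacy parameters are $\varepsilon=1$ and $\delta=1/n$, and $k$ is a fixed power of $n$. As in the equilibrium computation theorems of [KPRU], a mechanism gives each player a list of mixed strategies, and the lists together describe the equilibrium. We charge the mechanism only for evaluating payoffs at pure action profiles.

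The efficient CE mechanism of [KPRU] has error $\tilde O(k^{3/2}/\sqrt n)$. Their inefficient one has error $\tilde O(\log k\,\log^{3/2}U/\sqrt n)$. Their lower bound, $\tilde\Omega(1/\sqrt n)$, does not grow with $k$. They left open whether error $\mathrm{polylog}(k,U)/\sqrt n$ can be achieved efficiently.

Our main result, Theorem 3, says that every private mechanism making $\mathrm{poly}(n,k,\log U)$ payoff queries has worst-case expected error at least
$$\frac{\min\{1,\sqrt{k/n}\}}{\mathrm{polylog}(n)},$$
even when types have $O(\log^2 n)$ bits. This answers the question negatively for CE in the payoff-query model. At $k=n$ the gap is nearly as large as possible. An unrestricted private mechanism has error $\tilde O(1/\sqrt n)$, while a query-efficient one has error at least $1/\mathrm{polylog}(n)$.

Theorem 2 shows that $k\approx n$ is the right threshold. It gives a polynomial-time mechanism with error $\tilde O((k/n)^{1/5})$ for any type space. The earlier efficient bound is nontrivial only for $k$ below $n^{1/3}$. A simpler version of our mechanism releases a coarse correlated equilibrium (CCE) with error $\tilde O(n^{-1/4})$ for every polynomial $k$. The lower bound therefore separates the two solution concepts.

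We do not determine the exact rate below the threshold, where the exponent of $k/n$ lies between $1/5$ and $1/2$. Section 4.3 lists the other limits of the result.

### 1.2 Related Work and Discussion

**Private Equilibrium Computation.** The closest work is [KPRU] and its successor [KPR+15]. Their lower bound divides the players into data holders and query answerers, and we keep the idea of encoding queries in payoffs. Private Nash equilibria have been computed in congestion games [RR14] and aggregative games [CKRW15]. Liu, Farina and Ozdaglar [LFO25] give algorithms and impossibility results for polymatrix games in a different privacy model. We know of no earlier lower bound for jointly private CE that grows polynomially with $k$.

**Swap Regret and Sparse Equilibria.** Hiding a long path from a query algorithm is a classical technique [HPV89, HN13]. Our use of a binary tree is inspired by the tree-based algorithms and online lower bounds for swap regret in [DDFG24, PR24]. Those lower bounds concern a learner facing an adversary, whereas our mechanism controls every player.

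Equilibria that are mixtures of few product distributions can be hard to compute [FGK23]. Chen et al. [CDF+26] prove this for normal-form games under complexity assumptions, for sparsity subpolynomial in the size of the game. We need a different statement, in the query model: large groups of players must coordinate on nearly $k$ different actions (Lemma 3).

**Differential Privacy.** Hardness results based on traitor tracing use secret keys as data records [DNR+09, Ull13], and we borrow that device. They do not apply directly, because an equilibrium may be too short to answer the roughly $n^2$ queries they need. Our privacy attack is a fingerprinting argument [BUV14, DSS+15] in the form of a score attack [CWZ23]. The players' data are noisy modular measurements, similar to those in [Bou12, BRST21]. We decode them using the ideas behind the extension theorems of McShane [McS34] and Minty [Min70].

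Our upper bound combines three known ideas: the reduction of Blum and Mansour [BM07], averaging iterates in place of computing a fixed point (see [ZAFS24]), and treating a sample from multiplicative weights as an exponential mechanism [MT07, HRU13].

## 2 Model & Preliminaries

Each of $n$ players has action set $[k]$ and type set $[U]$. Player $i$ with type $\tau_i$ receives $u_i(\tau_i,\mathbf a)\in[0,1]$ at the profile $\mathbf a\in[k]^n$.

**Definition 1** ($\gamma$-Sensitive). A game is $\gamma$-sensitive if, for every $i$ and $\tau_i$, changing the action of one player other than $i$ changes $u_i(\tau_i,\mathbf a)$ by at most $\gamma$.

**Definition 2** (Approximate Equilibrium). Given the types, the regret of a distribution $\mu$ on profiles is
$$\mathrm{reg}(\mu)=\max_i\ \max_{\phi:[k]\to[k]}\ \mathbb E_{\mathbf a\sim\mu}\big[u_i(\tau_i,\phi(a_i),\mathbf a_{-i})-u_i(\tau_i,\mathbf a)\big].$$
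We call $\mu$ an $\alpha$-CE if $\mathrm{reg}(\mu)\le\alpha$. It is an $\alpha$-CCE if the same bound holds for constant maps $\phi$.

**Definition 3** (Mechanism). A mechanism receives reported types $\tau_1,\dots,\tau_n$. It may adaptively query $u_i(\tau,\mathbf a)$ for any player, any pure profile and any type, reported or not. Its computation is otherwise unrestricted. It gives each player $i$ a list of mixed strategies $(p_{i,1},\dots,p_{i,T})$, all lists having the same length, and thereby *releases*
$$\mu=\frac1T\sum_{t=1}^T p_{1,t}\otimes\dots\otimes p_{n,t}.$$
Its *error* on a class of games is the supremum of $\mathbb E[\mathrm{reg}(\mu)]$ over games in the class and type profiles.

A mechanism that releases an $\alpha$-CE with probability $1-\beta$ has error at most $\alpha+\beta$. The lower bound uses only one feature of the output format: the marginal of $\mu$ on the players other than $i$ is determined by their outputs.

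Two random variables are *$(\varepsilon,\delta)$-close* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 4** (Joint Differential Privacy [KPRU]). A mechanism is $(\varepsilon,\delta)$-jointly private on a class of games if, for every game in the class and any two report profiles differing only at player $i$, the joint outputs to the players other than $i$ are $(\varepsilon,\delta)$-close.

### 2.1 Standard Tools

**Theorem 1** (Adaptive Composition [DRV10]). *For $\varepsilon\le1$ and $\delta\le1/2$, an adaptive composition of at most $N$ mechanisms, each $(\varepsilon/\sqrt{8N\ln(1/\delta)},0)$-differentially private, is $(\varepsilon,\delta)$-differentially private.*

We also use four standard facts.

* **(F1)** Exponential weights with rate $\alpha$, run on $k$ actions for at most $J$ rounds with payoffs in $[0,1]$, has regret at most $(\ln k)/\alpha+\alpha J/8$ [CL06].
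* **(F2)** A binomial variable $Y$ satisfies $\Pr[Y\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EY$ [MU05].
* **(F3)** For $d\le m$, an $m\times d$ standard Gaussian matrix has operator norm at most $3\sqrt m$, except with probability $2e^{-m/2}$. A standard Gaussian vector in $\mathbb R^d$ has norm in $[\sqrt d/2,2\sqrt d]$, except with probability $2e^{-\Omega(d)}$ [Ver12].
* **(F4)** If $Y,Y'\in[-M,M]$ are $(\varepsilon,\delta)$-close and $\varepsilon\le1$, then $\mathbb EY\le\mathbb EY'+2\varepsilon\,\mathbb E|Y'|+2\delta M$.

For (F4), integrate tail probabilities to get $\mathbb EY_+\le e^\varepsilon\mathbb EY'_++\delta M$ and $\mathbb EY_-\ge e^{-\varepsilon}\mathbb EY'_--\delta M$, and subtract.

## 3 Building Blocks for the Lower Bound

This section constructs the two parts of the hard game. Neither involves privacy.

Fix a sufficiently large absolute constant $C$ and an integer $h\ge\max\{2,\log_2n\}$ with $h^C\le k\le n$. Then $h\ge C$, and we use without comment that $h$ exceeds any fixed constant. We have not optimized the powers of $h$. Set
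$$G=q=h^7,\qquad m=\lfloor n/G\rfloor,\qquad d=\lfloor m/h^7\rfloor,\qquad\rho=h^{-5},\qquad K=\Big\lfloor\frac{k}{12h^{11}}\Big\rfloor,\qquad L=\frac k{h^{24}}.$$
Form $G$ groups of $m$ players. These $\bar n=Gm\ge n/2$ players are *active*. The others have payoff zero and are ignored. We write $j(i)$ for the group of player $i$, and $\operatorname{avg}_i$ for an average over active players.

### 3.1 A Game Whose Reachable Equilibria Are Spread Out

Take the complete binary tree with leaves $0,\dots,2^h-1$. Identify a node $v$ with its interval of leaves, and write $|v|$ for its depth. Let $v^+$ be the right child of $v$ if $v$ is internal, and let $v^+=v$ if $v$ is a leaf. The *rank* of $v$ is $\min v^+$. Its *pivot* $\mathrm{piv}(v)$ equals the rank for an internal node, and the rank plus one for a leaf.

There are more nodes than actions, so each group refers to nodes by hashed *names*. We use a lossless expander (compare [CRVW02]).

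**Lemma 1** (Names). *There are maps $H_1,\dots,H_G$ from nodes to $[K]$ such that every set $S$ of at most $k/h^{18}$ nodes satisfies*
$$\frac1G\sum_j\big(|S|-|H_j(S)|\big)\le h^{-5}|S|.$$

The proof is in Appendix A.1. Fix such maps.

For every active player $i$ and node $v$, draw an independent uniform *secret* $\sigma_i(v)\in[6h^4]$. An action of player $i$ includes a name $\nu_i\in[K]$ and a guess $b_i\in[6h^4]$. Given a profile $\mathbf a$, let
$$n_v=\#\{i:\ \nu_i=H_{j(i)}(v),\ b_i=\sigma_i(v)\}.$$
Draw a threshold $\theta$ uniformly from $[\bar n/h^4,\,2\bar n/h^4]$, and define the *frontier*
$$c=\max\big(\{0\}\cup\{\mathrm{piv}(v):\ n_v\ge\theta,\ v\text{ is not the last leaf}\}\big).$$
Put $\pi(v)=\Pr_\theta[c\in v]$. This is a deterministic function of the profile, and $\sum_v\pi(v)=h+1$. The *pointer payoff* $P_i$ is defined by
$$V_i(v,b)=2(|v|+1)\,\pi(v)+\mathbf 1[b=\sigma_i(v)]\,\pi(v^+),\qquad P_i(\nu,b;\mathbf a)=\max_{v:\,H_{j(i)}(v)=\nu}V_i(v,b).$$
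An empty maximum is zero. A player is thus paid for naming a small interval that contains the frontier. When enough players guess a node's secrets, the frontier advances to at least that node's pivot.

For a distribution $\mu$ on profiles, let $\kappa(\mu)$ be the probability, over $\mathbf a\sim\mu$ and $\theta$, that $c=2^h-1$.

**Lemma 2** (The Frontier Moves Slowly).

1. *For fixed $i,\nu,b$, changing one action in $\mathbf a$ changes $P_i(\nu,b;\mathbf a)$ by at most $9h^5/n$.*
2. *Suppose an algorithm starts with no information about the secrets. It adaptively submits at most $2^{h/2}$ profiles $\mathbf a$, learns all the values $P_i(\nu,b;\mathbf a)$ for each, and outputs $\mu$. Then $\mathbb E[\kappa(\mu)]\le2^{-h}$.*

*Proof.* For $t\ge1$, the event $c\ge t$ says that $\theta$ is at most the largest $n_v$ among eligible nodes with pivot at least $t$. One action changes this maximum by at most one, so it changes $\Pr[c\ge t]$ by at most $h^4/\bar n$. Each $\pi(v)$ therefore changes by at most $2h^4/\bar n$. Each $V_i(v,b)$ changes by at most $2(2h+3)h^4/\bar n\le9h^5/n$, and so does their maximum.

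For the second part, treat a sample from $\mu$ as one more submitted profile. Consider a modified run in which submission $t+1$, for $t=0,1,\dots$, is evaluated using only nodes of rank less than $t$ in the definition of $c$. Then $c\le t$, and the answer depends only on the secrets of nodes of rank at most $t$.

It follows that submission $t+1$ is independent of the secrets of nodes of rank at least $t$. For such a node, $n_v$ is dominated by a binomial variable of mean $\bar n/(6h^4)$. By (F2), it reaches $\bar n/h^4$ with probability at most $2^{-\bar n/h^4}$. By a union bound over nodes and submissions, this ever happens with probability at most $2^{-h}$. Otherwise the modified run coincides with the real one, and the last profile has $c\le2^{h/2}<2^h-1$. ∎

The next lemma describes the equilibria that do not reach the last leaf. The *crowd* of group $j$ at name $\nu$ is the set of its players who choose $\nu$. A crowd of size $r$ has weight
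$$\omega(r)=\min\{1,\max\{0,\ r/(\rho m)-1\}\}.$$
Write $\omega_i$ for the weight of player $i$'s crowd. Call $\nu$ *rare for $i$* if $\Pr_\mu[\nu_i=\nu]\le1/L$, and let
$$Z(\mu)=\operatorname{avg}_i\ \mathbb E_\mu\big[\omega_i\cdot\mathbf 1[\nu_i\text{ is rare for }i]\big].$$
So $Z$ measures how often a player joins a large crowd at a name she seldom uses.

**Lemma 3** (Spreading). *Fix any secrets. Suppose that for every active $i$ and every map $\phi$ on name–guess pairs,*
$$\mathbb E_\mu\big[P_i(\phi(\nu_i,b_i);\mathbf a)-P_i(\nu_i,b_i;\mathbf a)\big]\le\eta.$$
*Then $Z(\mu)\ge2h^{-4}-\eta-\kappa(\mu)$.*

The idea is that a player's own recommendation tells her which half of her interval holds the frontier. If her guess is correct, the frontier is unlikely to be in the left half, since correct guesses push it past the pivot. If her guess is incorrect, it is unlikely to be in the right half, since she would then gain by correcting it. Either way she can profit by moving to a child. To prevent this, the distribution must use so many nodes that her name does not identify hers.

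*Proof.* Let $\bar\pi(v)=\mathbb E_\mu\pi(v)$, and order the nodes by decreasing $\bar\pi$. Let $v_i$ be the first node with $H_{j(i)}(v_i)=\nu_i$. It is a function of $\nu_i$ alone. Let $v_i^*$ attain the maximum in $P_i(\nu_i,b_i;\mathbf a)$. If no node has name $\nu_i$, let both be a dummy node with $\pi=V_i=0$. Define
$$e_i=\mathbb E\big[\pi(v_i^*)\,\mathbf 1[v_i^*\ne v_i]\big].$$
We bound $\operatorname{avg}_ie_i$ from below and from above.

*Lower bound.* Since $V_i(v,b)\le3h\,\pi(v)$, we have $\mathbb EP_i(\nu_i,b_i;\mathbf a)\le\mathbb EV_i(v_i,b_i)+3he_i$. Any rule replacing $(v_i,b_i)$ by $(v',b')$ gives a deviation to $(H_{j(i)}(v'),b')$, whose pointer payoff is at least $V_i(v',b')$. So any such rule raises $\mathbb EV_i$ by at most
$$r_i=\eta+3he_i.$$

Write $\pi^+=\pi(v_i^+)$ and $\pi^-=\pi(v_i)-\pi^+$, so that $\pi^-=0$ at a leaf. Call the guess *correct* if $b_i=\sigma_i(v_i)$. We apply three rules.

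* Correcting an incorrect guess gains $\pi^+$. Hence $\mathbb E[\pi^+;\text{incorrect}]\le r_i$.
* Moving from an internal node with an incorrect guess to its left child gains at least $2\pi^--2h\pi^+$. Hence $\mathbb E[\pi^-;\text{incorrect}]\le(h+\frac12)r_i$.
* Moving from an internal node with a correct guess to its right child gains at least $\pi^+-2h\pi^-$. Hence $\mathbb E[\pi^+;\text{correct, internal}]\le r_i+2h\,\mathbb E[\pi^-;\text{correct}]$.

The remaining part of $\mathbb E\pi(v_i)$ is
$$s_i=\mathbb E[\pi^-;\text{correct}]+\mathbb E[\pi^+;\text{correct, leaf}]=\Pr[\text{correct},\ c\in v_i,\ c<\mathrm{piv}(v_i)].$$
Fix a profile and a threshold with $c\ne2^h-1$. Exactly $h+1$ nodes contain $c$, and each of them with pivot above $c$ has $n_v<2\bar n/h^4$. Therefore $\operatorname{avg}_is_i\le2(h+1)h^{-4}+\kappa$.

Adding the four parts gives $\mathbb E\pi(v_i)\le2hr_i+3hs_i$. Always moving to the root earns at least $2$, so
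$$2\le\mathbb EV_i(v_i,b_i)+r_i\le7h^2r_i+9h^2s_i.$$
Averaging over $i$ yields $1\le7h^2(\eta+3h\operatorname{avg}_ie_i)+9h^2\kappa$. Thus
$$\operatorname{avg}_ie_i\ge\frac1{21h^3}-\eta-\kappa.\tag{1}$$

*Upper bound.* We split $e_i$ into three cases.

First suppose $\nu_i$ is not rare. Fewer than $L$ names are not rare for $i$. Say that a node is *lost for $i$* if its name under $H_{j(i)}$ is not rare for $i$ and an earlier node has the same name. This case contributes at most $\sum_{v\text{ lost for }i}\bar\pi(v)$ to $e_i$.

We claim that every initial segment $S$ of the order contains, on average over $i$, at most $2h^{-5}|S|$ lost nodes. If $|S|\le k/h^{18}$, the number of lost nodes is at most $|S|-|H_{j(i)}(S)|$, and Lemma 1 applies. Otherwise, split $S$ into blocks $S'$ with sizes between $k/(3h^{18})$ and $k/h^{18}$. At most $L+|S'|-|H_{j(i)}(S')|$ nodes of a block have names that are not rare for $i$. Since $L\le h^{-5}|S'|$, Lemma 1 again gives the claim.

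As $\bar\pi$ is nonincreasing along the order, summation by parts bounds the average contribution of the first case by $2h^{-5}\sum_v\bar\pi(v)=2h^{-5}(h+1)$.

Next suppose $\nu_i$ is rare and player $i$'s crowd has fewer than $2\rho m$ members. Within a group, all players with $v_i^*=v$ are in one crowd. The average contribution is therefore at most $2\rho\sum_v\bar\pi(v)=2\rho(h+1)$.

In the last case $\nu_i$ is rare and $\omega_i=1$. The average contribution is at most $Z(\mu)$.

Altogether $\operatorname{avg}_ie_i\le Z(\mu)+4h^{-5}(h+1)$. Combining this with (1) proves the lemma. ∎

### 3.2 Low-Sensitivity Queries That Tolerate Erasures

Each crowd will answer queries about its members' data. Two difficulties arise. An action carries only a few bits of data, but we want $d=m/\mathrm{poly}(h)$ independent queries per crowd. Also, the mechanism chooses the crowd, and may do so after seeing the data. We handle both by making the data a noisy encoding of a vector $f\in\mathbb R^d$.

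A *word* is an element $s\in(\mathbb Z_q\cup\{\bot\})^m$. Write $\|x\|_q$ for the distance from $x$ to $q\mathbb Z$. Given vectors $g_1,\dots,g_m\in\mathbb R^d$, a symbol $x$ in position $i$ *fits* $f$ if $\|x-\langle g_i,f\rangle\|_q\le3h$. We say that $f$ *explains* $s$ if $\|f\|\le n$, at least $\rho m$ entries of $s$ differ from $\bot$, and all but at most $\rho m/10$ of those entries fit $f$.

**Lemma 4** (Robust Queries). *Let $h^{28}/\sqrt d\le B\le1$. There are vectors $g_1,\dots,g_m,w_1,\dots,w_m\in\mathbb R^d$ and functions $Q_1,\dots,Q_m$ from words to $[-hB,hB]$ with the following properties.*

1. *For all $z$, $\sum_i\langle g_i,z\rangle^2\le9m\|z\|^2$ and $\sum_l\langle w_l,z\rangle^2\le9(m/d)\|z\|^2$. Also $|\langle w_l,g_i\rangle|\le h$ for all $l,i$.*
2. *Changing one entry of $s$ changes each $Q_l(s)$ by at most $h^{25}/m$.*
3. *Call $f$ typical if $\|f\|\le n$, every $|\langle w_l,f\rangle|$ is at most $hB$, and at most $12h^{-10}m$ indices $l$ have $|\langle w_l,f\rangle|\le h^{-10}B$. Then $f\sim N(0,B^2I_d)$ is typical with probability at least $1-2^{-3h}$.*
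4. *If a typical $f$ explains $s$, then $\frac1m\sum_l|Q_l(s)-\langle w_l,f\rangle|\le3h^{-20}B$.*

The proof, in Appendix A.1, first builds a decoder whose output moves by at most $\mathrm{poly}(h)\sqrt{r/m}$ when $r$ entries change. It then shows that, around any word, most random projections of this decoder move by only $\mathrm{poly}(h)\,r/m$.

## 4 Private Equilibrium Computation

We first give an efficient mechanism for games with fewer actions than players. We then show that this restriction cannot be removed.

### 4.1 Games with Fewer Actions than Players

Adding noise to all $k$ payoffs in every round is costly. The mechanism below exposes only sampled actions, so the sampling itself provides the privacy.

> **SampledSwap**
>
> **Parameters:** $\alpha,\beta\in(0,1)$. Let $\Lambda=\ln(3nk/\beta)$, $r=\lceil1/\alpha\rceil$, $J=\lceil\Lambda/\alpha^2\rceil$ and $T=kJ$.
>
> Each player keeps a score vector $R_a\in\mathbb R^k$ for each action $a$, initially zero. These define a Markov chain $M(a,b)\propto\exp(\alpha R_a(b))$.
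>
> **For** $t=1,\dots,T$:
>
> 1. Each player $i$ independently draws a uniform length from $\{0,\dots,r-1\}$, runs her chain for that many steps from action $1$, and plays the endpoint $a_{i,t}$.
> 2. Each player $i$ adds the vector $u_i(\tau_i,\cdot,\mathbf a_{-i,t})$ to $R_{a_{i,t}}$. If this is the $J$th update of that vector since its last reset, she resets it to zero.
>
> **Output** $(a_{i,1},\dots,a_{i,T})$ to player $i$.

**Theorem 2** (Efficient Private Equilibria). *Let $1/n\le\gamma\le1$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $0<\beta<1$. For $\gamma$-sensitive games with any type space, there is an $(\varepsilon,\delta)$-jointly private mechanism, running in time $\mathrm{poly}(n,k,\log(1/\beta))$ given the payoff oracle, that with probability $1-\beta$ releases a CE with approximation*
$$O\Big(\big(\gamma^2nk\,\Lambda^3\ln(1/\delta)/\varepsilon^2\big)^{1/5}\Big).$$
*The same holds for CCE with approximation $O\big((\gamma^2n\,\Lambda^3\ln(1/\delta)/\varepsilon^2)^{1/4}\big)$.*

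*Proof.* Set $\alpha^5=512\,\gamma^2nk\Lambda^3\ln(1/\delta)/\varepsilon^2$. If $\alpha\ge1$, a fixed profile suffices. Otherwise run SampledSwap. Since $\alpha\ge n^{-1/5}$, the running time is as stated.

*Privacy.* Fix player $i$ and her random coins. Consider the transcript of all walk lengths and steps of the other players. Player $i$'s actions are determined by her type and the preceding transcript. For a fixed transcript prefix, changing her type therefore changes each score of each other player by at most $J\gamma$. Each step is thus $(2\alpha J\gamma,0)$-differentially private in her type.

There are at most $nTr$ steps. Using $J\le2\Lambda/\alpha^2$ and $r\le2/\alpha$,
$$(2\alpha J\gamma)^2\cdot8nTr\ln(1/\delta)\le512\,\gamma^2nk\Lambda^3\ln(1/\delta)/\alpha^5=\varepsilon^2.$$
Theorem 1 applies to the transcript, and the other players' outputs are functions of it.

*Accuracy.* Fix a player, and write $a_t$, $u_t$ and $M_t$ for her action, payoff vector and chain in round $t$. Between resets, each row of the chain runs exponential weights. By (F1), its regret over such a run is at most $2\alpha J$. There are at most $T/J+k=2k$ runs. So for every $\phi$,
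$$\sum_tu_t(\phi(a_t))\le\sum_t\langle M_t(a_t,\cdot),u_t\rangle+4\alpha T.$$
Let $D_t=\langle M_t(a_t,\cdot),u_t\rangle-u_t(a_t)\in[-1,1]$. Condition on the past and on the other players' current actions. If $b_0,b_1,\dots$ is a walk of $M_t$ from action $1$, the conditional mean of $D_t$ is
$$\frac1r\sum_{s=0}^{r-1}\mathbb E[u_t(b_{s+1})-u_t(b_s)]\le\frac1r\le\alpha.$$
By Azuma's inequality, $\sum_tD_t\le\alpha T+\sqrt{2T\Lambda}\le3\alpha T$, except with probability $\beta/n$. A union bound over players shows that the output is a $7\alpha$-CE with probability $1-\beta$.

*Coarse equilibria.* Keep one score vector per player, play $J$ rounds, and in each round draw one action from its exponential weights. There are $nJ$ draws, each $(2\alpha J\gamma,0)$-private. Theorem 1 applies with $\alpha^4=256\,\gamma^2n\Lambda^3\ln(1/\delta)/\varepsilon^2$. By (F1) and Azuma's inequality, the output is a $4\alpha$-CCE with probability $1-\beta$. ∎

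### 4.2 A Lower Bound

The error for CE in Theorem 2 is governed by $\gamma\sqrt{nk}/\varepsilon$. Our main theorem says that this quantity also limits every mechanism that makes few queries.

**Theorem 3** (Lower Bound for Query-Efficient Mechanisms). *There is an absolute constant $C$ such that the following holds. Let $h\ge\max\{2,\log_2n\}$ be an integer with $\min\{n,k\}\ge h^C$. Let $1/n\le\gamma\le1$, $0<\varepsilon\le1$ and $\delta\le1/n$. Consider the $\gamma$-sensitive games with $n$ players, $k$ actions and $U=4^h$ types. Every mechanism in the sense of Definition 3 that is $(\varepsilon,\delta)$-jointly private on these games and makes at most $2^{h/2}$ payoff queries has error at least*
$$h^{-C}\min\Big\{1,\ \frac{\gamma\sqrt{nk}}\varepsilon\Big\}.$$

We outline the proof here and give it in full in Appendix A.2.

For each group and name, draw a hidden Gaussian vector $f$ with coordinates of size $B$. A player's type unlocks a table holding one noisy measurement for each name. Her action consists of a name, a guess, a symbol and an answer bit. She is paid the pointer payoff, a reward for showing the symbol in her table, and a reward for predicting the sign of her query on her crowd's symbols.

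By Lemma 2 the mechanism cannot reach the last leaf. By Lemma 3 its equilibrium must then put noticeable weight on crowds at rare names. A player may not know which node her name stands for. However, her correct symbol and answer depend only on the name, so the equilibrium conditions still enforce them. By Lemma 4, the released distribution is correlated with many of the hidden vectors.

Up to powers of $h$, this amounts to estimating $nk$ parameters to accuracy $B$ from $n$ players' data. A score attack shows that privacy forbids this when $B$ is below about $\sqrt{nk}/(\varepsilon n)$. The answer rewards can be scaled up by $\gamma n$, which gives the stated bound.

### 4.3 The Threshold

Call a mechanism *query-efficient* if its number of queries is bounded by a polynomial in $n$, $k$ and $\log U$.

**Corollary 1.** *Let $\gamma=\delta=1/n$, $\varepsilon=1$ and $k=\lceil n^c\rceil$ for a constant $c>0$. The following hold for jointly private mechanisms in the sense of Definition 3, for all large $n$.*

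1. *Every query-efficient mechanism has error at least $\min\{1,n^{(c-1)/2}\}/\mathrm{polylog}(n)$, even on games with $\log U=O(\log^2n)$.*
2. *If $c<1$, a polynomial-time mechanism has error $\tilde O(n^{(c-1)/5})$.*
3. *If $c\ge1$ and $c'\in(0,1]$ is constant, achieving error $n^{-c'}$ on all games with $\log_2U\le n^{c'}$ requires $2^{n^{\Omega(1)}}$ queries.*
4. *For every $c$, a polynomial-time mechanism releases an $\tilde O(n^{-1/4})$-CCE with probability $1-1/n$.*

*Proof.* For part 1, apply Theorem 3 with $h=\lceil\log_2^2n\rceil$. For part 3, apply it with $h=\lfloor n^{c'/(2C)}\rfloor$. Parts 2 and 4 follow from Theorem 2 with $\beta=1/n$. ∎

On the games in part 1, the exponential-time mechanism of [KPRU] has error $\tilde O(1/\sqrt n)$. The polynomial dependence on $k$ thus comes from requiring privacy and query efficiency together.

**Remark 1** (Scope). Theorem 3 covers a mediator whose whole history of recommendations is jointly private and has low swap regret in hindsight. It leaves three cases open.

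* A mediator might release just one profile, with the equilibrium conditions holding only on average over its own randomness. Our attack needs the released distribution.
* A mechanism might read a program for the payoffs. Our bound is for black-box access at pure profiles, and we do not claim that the payoffs in the hard game are efficiently computable.
* A mechanism might enumerate the type space. Our query budget is $U^{1/4}$.

## A Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 1.* Choose the maps uniformly at random. Fix a nonempty set $S$ of size $s\le k/h^{18}$, and reveal the $Gs$ values $H_j(v)$, $v\in S$, one at a time. Since $K\ge k/h^{12}$, each value repeats an earlier value of the same map with conditional probability at most $s/K\le h^{-6}$. By (F2), there are at least $h^{-5}Gs=h^2s$ repetitions with probability at most $2^{-h^2s}$. There are at most $2^{(h+1)s}$ sets of size $s$, and $\sum_{s\ge1}2^{(h+1-h^2)s}<1$. ∎

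*Proof of Lemma 4.* Draw $g_i\sim N(0,I_d)$ and $w_l\sim N(0,I_d/d)$ independently. We show that each required event holds with probability tending to one as $h$ grows. Note that $m/d\le2h^7$ and $m\le2^h$.

*Properties 1 and 3.* The two operator norm bounds follow from (F3). When $\|g_i\|\le2\sqrt d$, the variable $\langle w_l,g_i\rangle$ is Gaussian with variance at most $4$. It exceeds $h$ in absolute value with probability at most $2e^{-h^2/8}$. A union bound gives property 1.

Now draw $f\sim N(0,B^2I_d)$ as well. Except with probability $2e^{-\Omega(d)}$, its norm lies in $[B\sqrt d/2,2B\sqrt d]$. Given such an $f$, the variables $\langle w_l,f\rangle$ are independent Gaussians with standard deviation in $[B/2,2B]$. Each exceeds $hB$ in absolute value with probability at most $2e^{-h^2/8}$. Each is at most $h^{-10}B$ in absolute value with probability at most $2h^{-10}$. By (F2) and a union bound, $f$ fails to be typical with joint probability at most $2^{-4h}$. Markov's inequality over the $w_l$ gives property 3.

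*Distant vectors have different encodings.* We claim that for every $z$ with $q<\|z\|\le2n$,
$$\#\{i:\ \|\langle g_i,z\rangle\|_q\le6h\}<\rho m/10.\tag{2}$$
Take a $(1/n)$-net of the ball of radius $2n$ with at most $(1+4n^2)^d\le2^{3hd}$ points. Let $z'$ be a net point of norm at least $q/2$. The density of $\langle g_i,z'\rangle$ modulo $q$ is at most $1/q$ plus the peak of its Gaussian density, and hence at most $2/q$. So
$$\Pr\big[\|\langle g_i,z'\rangle\|_q\le6h+1\big]\le26h/q\le\rho/60.$$
By (F2), this happens for $\rho m/10$ or more indices with probability at most $2^{-\rho m/10}$. Since $3hd\le\rho m/20$, a union bound covers the net. Property 1 gives $\|g_i\|\le n$, so rounding $z$ to the net changes each inner product by at most one. This proves (2).

Let $\mathcal D$ be the set of words explained by some vector. For each $s\in\mathcal D$ fix an explaining vector $f(s)$, using only the $g_i$. Write $\mathrm{dist}$ for Hamming distance. Suppose $f$ explains $s$, $f'$ explains $s'$, and $\mathrm{dist}(s,s')\le\rho m/2$. Then at least $3\rho m/10$ positions hold a common symbol fitting both vectors. By (2),
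$$\|f-f'\|\le q.\tag{3}$$

*A stable decoder.* For $s\in\mathcal D$ define
$$\Psi_s(z)=\max_{\substack{s'\in\mathcal D\\ \mathrm{dist}(s,s')\le\rho m/4}}\Big(\|z-f(s')\|^2-h^{20}\,\frac{\mathrm{dist}(s,s')}m\Big).$$
The function $\Psi_s(z)-\|z\|^2$ is convex. So $\Psi_s$ has a unique minimizer $F(s)$, and
$$\Psi_s(z)\ge\Psi_s(F(s))+\|z-F(s)\|^2.\tag{4}$$
The term $s'=s$ together with (3) gives
$$\|F(s)-f(s)\|^2\le\Psi_s(F(s))\le\Psi_s(f(s))\le q^2.\tag{5}$$

Let $s_1,s_2\in\mathcal D$ be at distance $r\le\rho m/8$, and let $z\in\{F(s_1),F(s_2)\}$. Every $s'$ appearing in either maximum is within $3\rho m/8$ of both words. By (3) and (5), $\|z-f(s')\|\le2q$.

A term whose distance exceeds $\rho m/8$ is therefore at most $4h^{14}-h^{15}/8<0$, while both maxima are nonnegative. So a word attaining either maximum also appears in the other, and $|\Psi_{s_1}(z)-\Psi_{s_2}(z)|\le h^{20}r/m$. Applying (4) to each word at the other's minimizer and adding gives
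$$\|F(s_1)-F(s_2)\|^2\le h^{20}r/m.\tag{6}$$

*Random projections.* Call $l$ *bad at $s\in\mathcal D$* if some $s'\in\mathcal D$ at distance $1\le r\le\rho m/8$ satisfies
$$\langle w_l,F(s)-F(s')\rangle>h^{25}r/m.$$
The decoder is independent of $w_l$. By (6), a given $s'$ satisfies this inequality with probability at most $\exp(-h^{30}rd/(2m))\le\exp(-h^{23}r/4)$. At most $(mq)^r\le4^{hr}$ words lie at distance $r$ from $s$. So $l$ is bad at $s$ with probability at most $2^{-h^{22}}$, independently over $l$.

More than $h^{-21}m$ indices are bad at $s$ with probability at most $2^m2^{-hm}$. There are $(q+1)^m$ words. Hence with high probability every word in $\mathcal D$ has at most $h^{-21}m$ bad indices.

*The queries.* Let $\mathrm{clip}$ denote projection onto $[-hB,hB]$. For every word $s$ put
$$Q_l(s)=\mathrm{clip}\Big(\min_{s'\in\mathcal D}\Big[\mathrm{clip}\langle w_l,F(s')\rangle+h^{25}\,\frac{\mathrm{dist}(s,s')}m\Big]\Big).$$
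The all-zero word is in $\mathcal D$, so this is well defined. Property 2 is immediate.

If $s\in\mathcal D$ and $l$ is not bad at $s$, the minimum is attained at $s'=s$. Words within distance $\rho m/8$ cannot do better, by the definition of bad. Farther words cannot either, because $h^{25}\rho/8\ge2hB$. Thus $Q_l(s)=\mathrm{clip}\langle w_l,F(s)\rangle$.

Finally, let a typical $f$ explain $s$. By (3) and (5), $\|F(s)-f\|\le2q$. Clipping does not increase the distance to $\langle w_l,f\rangle$, and each bad index has error at most $2hB$. By Cauchy–Schwarz and property 1,
$$\frac1m\sum_l|Q_l(s)-\langle w_l,f\rangle|\le2hB\cdot h^{-21}+\frac{6q}{\sqrt d}\le3h^{-20}B.\qquad∎$$

### A.2 Proof of Theorem 3

Let $\Delta=\gamma\sqrt{nk}/\varepsilon$. We may assume $\Delta\le1$. Otherwise, lower $\gamma$ toward $1/n$, then raise $\varepsilon$ toward $1$, and then lower $k$ to $n$, stopping when $\Delta=1$. The first two changes weaken the requirements on the mechanism. The third is harmless because surplus actions will be duplicates.

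It follows that $\sqrt{k/n}\le\varepsilon$. In particular $k\le n$, so Section 3 applies. Set
$$B=h^{-30}\,\frac{\sqrt{k/n}}\varepsilon,\qquad\lambda=\gamma n,\qquad\text{so that}\quad\lambda B=h^{-30}\Delta.$$
We have $B\le1$. Since $d\ge n/(4h^{14})$, we also have $B\sqrt d\ge\sqrt k/(2h^{37})\ge h^{28}$. Fix the objects given by Lemma 4. Number the players in each group $1,\dots,m$, and write $g_i,w_i,Q_i$ for the objects at player $i$'s position.

Suppose, for a contradiction, that a mechanism $\mathcal M$ as in the theorem has error below $h^{-C}\Delta$.

**The game.** An action is a tuple
$$(\nu,b,x,y)\in[K]\times[6h^4]\times\mathbb Z_q\times\{-1,1\}.$$
There are at most $k$ tuples, and any further actions duplicate them. A profile defines a word $s_{j,\nu}$ for each group and name. Its entry at player $i$ is $x_i$ if $\nu_i=\nu$, and $\bot$ otherwise. Let $\omega_{j,\nu}$ be the weight of the corresponding crowd.

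Each active player $i$ has a *table* $X_i:[K]\to\mathbb Z_q$ and a uniformly random *key* $\tau_i\in[U]$. For $i$ in group $j$, define
$$\tilde u_i\big((\nu,b,x,y);\mathbf a\big)=P_i(\nu,b;\mathbf a)+\mathbf 1[x=X_i(\nu)]+\lambda\,y\,\omega_{j,\nu}\,Q_i(s_{j,\nu}),$$
$$u_i(\tau_i,\mathbf a)=h^{-33}\big(1+\tilde u_i(a_i;\mathbf a)\big).$$
For every type other than her key, her payoff is the same with the indicator omitted. The players' true and reported types are their keys.

**Claim 1.** *The game is $\gamma$-sensitive, with payoffs in $[0,1]$. For any $\mu$, any active $i$ and any map $\phi$ on tuples,*
$$\mathbb E_\mu\big[\tilde u_i(\phi(a_i);\mathbf a)-\tilde u_i(a_i;\mathbf a)\big]\le\eta:=h^{33}(\mathrm{reg}(\mu)+\gamma).\tag{7}$$

*Proof.* The pointer payoff lies in $[0,2h+3]$. The answer term has absolute value at most $\lambda hB\le h^{-29}$. This gives the range.

Fix the first argument of $\tilde u_i$, and change one action in $\mathbf a$, possibly that of player $i$. By Lemma 2, the pointer payoff changes by at most $9h^5\gamma$. By Lemma 4, the answer term changes by at most
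$$\lambda\Big(\frac{hB}{\rho m}+\frac{h^{25}}m\Big)\le4h^{32}\gamma.$$
The total is at most $h^{33}\gamma$, which proves sensitivity. It also shows that holding $\mathbf a$ fixed during a deviation changes the gain by at most $h^{33}\gamma$, which proves (7). ∎

Let $\mathcal M^*$ be the following procedure, whose input is the tables. It draws the secrets and keys, builds the game, and runs $\mathcal M$.

**Claim 2.** *If two inputs to $\mathcal M^*$ differ only in player $i$'s table, its outputs to the other players are $(\varepsilon,2/n)$-close.*

*Proof.* Let the two tables be $X_i$ and $X_i'$. Draw a second key $\tau_i'\ne\tau_i$ uniformly. Form a game in which $\tau_i$ unlocks $X_i$ and $\tau_i'$ unlocks $X_i'$. This game is $\gamma$-sensitive, so the outputs to the other players under these two reports are $(\varepsilon,\delta)$-close.

Under report $\tau_i$, the run agrees with $\mathcal M^*$ on the first input unless $\mathcal M$ queries player $i$ at type $\tau_i'$. That has probability at most $\chi=2^{h/2}/(4^h-1)$. The same holds with the roles reversed. The total additive loss is at most $\delta+(1+e^\varepsilon)\chi\le2/n$. ∎

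**The tables.** Draw independent vectors $f_{j,\nu}\sim N(0,B^2I_d)$. For $i$ in group $j$, let $X_i(\nu)$ be $\langle g_i,f_{j,\nu}\rangle$ plus independent $\mathrm{Lap}(1)$ noise, rounded to the nearest integer and reduced modulo $q$. The game depends on the vectors $f_{j,\nu}$ only through the tables.

From the released distribution $\mu$, define
$$A_{l,\nu}=\mathbf 1[\nu\text{ is rare for }l]\cdot\mathbb E_\mu\big[y_l\,\omega_l\,\mathbf 1[\nu_l=\nu]\big],\qquad\mathrm{Corr}=\operatorname{avg}_l\sum_\nu A_{l,\nu}\langle w_l,f_{j(l),\nu}\rangle.$$
Accuracy makes this correlation large, and privacy makes it small.

**Claim 3.** $\mathbb E[\mathrm{Corr}]\ge h^{-15}B$.

*Proof.* Call the instance *good* if every $f_{j,\nu}$ is typical and every table entry fits its vector. There are at most $4^h$ vectors and at most $4^h$ entries. An entry fails to fit with probability at most $e^{1/2-3h}$. So the instance is good except with probability $2^{1-h}$.

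Fix a good instance and any $\mu$, and write $\kappa=\kappa(\mu)$. We apply (7) to three kinds of deviation.

*Names and guesses.* Given a map on name–guess pairs, apply it and also show the table entry for the new name. The indicator cannot decrease, and the answer term decreases by at most $2h^{-29}$. So Lemma 3 applies with $\eta+2h^{-29}$, and
$$Z(\mu)\ge h^{-4}-\eta-\kappa.\tag{8}$$

*Symbols.* Correcting only the symbol shows that $\Pr_\mu[x_i\ne X_i(\nu_i)]\le\eta$. By Markov's inequality, a given group shows more than $\rho m/10$ wrong symbols with probability at most $10\eta/\rho$. Otherwise, each of its words $s_{j,\nu}$ with $\omega_{j,\nu}>0$ is explained by $f_{j,\nu}$. In any profile, a group has at most $1/\rho$ crowds of positive weight.

Write $t_l=\langle w_l,f_{j(l),\nu_l}\rangle$ and $\hat t_l=Q_l(s_{j(l),\nu_l})$. Properties 4 and 3 of Lemma 4 give, respectively,
$$\operatorname{avg}_l\mathbb E_\mu\big[\omega_l\,|\hat t_l-t_l|\big]\le\frac{3h^{-20}B}\rho+2hB\cdot\frac{10\eta}\rho=(3h^{-15}+20h^6\eta)B,\tag{9}$$
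$$\operatorname{avg}_l\mathbb E_\mu\big[\omega_l\,\mathbf 1[|t_l|\le h^{-10}B]\big]\le12h^{-10}/\rho=12h^{-5}.\tag{10}$$

*Answers.* Let player $l$ replace $y_l$ by the sign of $t_l$ whenever her name is rare. This is a valid deviation, since $t_l$ depends only on her name. By (7),
$$\mathbb E_\mu\big[\omega_l(|t_l|-y_lt_l);\ \text{rare}\big]\le\eta/\lambda+2\,\mathbb E_\mu\big[\omega_l|\hat t_l-t_l|\big].$$
By (10), $\operatorname{avg}_l\mathbb E_\mu[\omega_l|t_l|;\ \text{rare}]\ge h^{-10}B\,(Z(\mu)-12h^{-5})$. Also $\mathrm{Corr}=\operatorname{avg}_l\mathbb E_\mu[\omega_ly_lt_l;\ \text{rare}]$. Combining these with (8), (9) and $1/\lambda=h^{30}B/\Delta$, we get
$$\mathrm{Corr}\ge B\big(h^{-14}-18h^{-15}-\kappa-2h^{30}\eta/\Delta\big).\tag{11}$$

Now take expectations. The secrets enter the game only through the pointer payoffs, so Lemma 2 gives $\mathbb E\kappa\le2^{-h}$. Since $\gamma\le\Delta/\sqrt{nk}\le h^{-C}\Delta$, the assumed accuracy gives $\mathbb E\eta\le2h^{33-C}\Delta$.

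On any instance, $|\mathrm{Corr}|$ is at most the largest $|\langle w_l,f_{j(l),\nu}\rangle|$. This is a maximum of at most $4^h$ centered Gaussians in absolute value, each of variance at most $18h^7B^2$. Its second moment is at most $h^9B^2$. By Cauchy–Schwarz, instances that are not good contribute at most $h^52^{(1-h)/2}B$ in absolute value. The claim follows from (11). ∎

**Claim 4.** $\mathbb E[\mathrm{Corr}]\le h^{-17}B$.

*Proof.* It suffices to bound the average over one group. Fix a group, drop its index, and let $i,l$ range over its players. Put $W_\nu=\sum_lA_{l,\nu}w_l$. The quantity to bound is $\frac1m\mathbb E\sum_\nu\langle W_\nu,f_\nu\rangle$.

*Scores.* Let $p(x\mid z)$ be the law of a table entry when $\langle g_i,f_\nu\rangle=z$. It is the integral of a shifted Laplace density over a fixed set. So it is positive and continuously differentiable, with $|\partial_zp|\le p$. Define
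$$\xi_{i,\nu}=\partial_z\ln p(X_i(\nu)\mid z)\big|_{z=\langle g_i,f_\nu\rangle}.$$
Given the hidden vectors, these scores are independent, have mean zero, and lie in $[-1,1]$.

The vectors $W_\nu$ are bounded, and their law depends on the hidden vectors only through the tables. Gaussian integration by parts therefore gives
$$\mathbb E\sum_\nu\langle W_\nu,f_\nu\rangle=B^2\sum_i\mathbb E\sum_\nu\xi_{i,\nu}\langle W_\nu,g_i\rangle.\tag{12}$$

*Removing player $i$.* Joint privacy does not protect player $i$'s own output. Define $W^{(i)}_\nu$ like $W_\nu$, but omit the term $l=i$ and do not count player $i$ in any crowd. This depends only on the other players' outputs.

Removing $i$ from the crowds changes $A_{l,\nu}$, for $l\ne i$, by at most $\Pr_\mu[\nu_l=\nu]/(\rho m)$. Also $\sum_\nu|A_{i,\nu}|\le1$. Since $|\langle w_l,g_i\rangle|\le h$,
$$\sum_\nu\big|\langle W_\nu-W_\nu^{(i)},g_i\rangle\big|\le h(1+1/\rho)\le2h^6.\tag{13}$$

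*Applying privacy.* Let $Y_i=\sum_\nu\xi_{i,\nu}\langle W_\nu^{(i)},g_i\rangle$, so that $|Y_i|\le mh$. Resample player $i$'s table given the hidden vectors, and rerun $\mathcal M^*$. Let $Y_i'$ be the same expression with the new output and the original scores.

Given the hidden vectors, the new output is independent of those scores and has the law of the original output. Thus $\mathbb EY_i'=0$. Moreover, by (13),
$$\mathbb E|Y_i'|\le\Big(\mathbb E\sum_\nu\langle W^{(i)}_\nu,g_i\rangle^2\Big)^{1/2}\le S_i+2h^6,\qquad\text{where }S_i=\Big(\mathbb E\sum_\nu\langle W_\nu,g_i\rangle^2\Big)^{1/2}.$$
Conditional on the hidden vectors and all the tables, Claim 2 says that $Y_i$ and $Y_i'$ are $(\varepsilon,2/n)$-close. By (F4) and (13),
$$\mathbb E\sum_\nu\xi_{i,\nu}\langle W_\nu,g_i\rangle\le2\varepsilon(S_i+2h^6)+4h+2h^6\le2\varepsilon S_i+7h^6.\tag{14}$$

*Using rarity.* We have $|A_{l,\nu}|\le1/L$ and $\sum_\nu|A_{l,\nu}|\le1$, so $\sum_\nu A_{l,\nu}^2\le1/L$. Property 1 of Lemma 4 gives $\sum_\nu\|W_\nu\|^2\le9m^2/(dL)$, and then $\sum_iS_i^2\le81m^3/(dL)$. By Cauchy–Schwarz and $m^2/d\le2n$,
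$$\frac1m\sum_iS_i\le\frac{9m}{\sqrt{dL}}\le13h^{12}\sqrt{n/k}.$$
Substitute this and (14) into (12). Since $\varepsilon\sqrt{n/k}\ge1$,
$$\mathbb E[\mathrm{Corr}]\le B^2\big(26h^{12}\varepsilon\sqrt{n/k}+7h^6\big)\le B^2h^{13}\varepsilon\sqrt{n/k}=h^{-17}B.\qquad∎$$

Claims 3 and 4 contradict each other. This proves Theorem 3. ∎
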